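# A Waterbed Law for Overfitting in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Personalized federated learning often trains a base model that fits noisy client data exactly. We ask whether heterogeneity, personalization or the optimizer can reduce the resulting error. We consider linear base models, affine personalization, a fixed client population and label noise of variance at least $\sigma^2$, and we bound the area under the learning curve from below. For Gaussian clients with arbitrary covariances and one validation sample per draw from the population, we prove a non-asymptotic inequality for the minimum norm solution, with the optimal constant. Under gradient-based personalization and pooled eigenvalues $O(k^{-a})$, it forces a logarithmically averaged excess risk of at least $(a-1)\sigma^2$. This is the value for identical clients with eigenvalues of order $k^{-a}$ and no personalization. For comparable power-law covariances, the bound holds for any number of samples per client, and every nontrivial gradient-based rule is strictly worse. Finally, for arbitrary feature distributions with finite second moments, and for a class of interpolating optimizers that includes first-order meta learning, the excess risks $e_M$ with $M$ clients satisfy $\sum_M e_M/M=\infty$. This test characterizes the attainable rates within a natural regular class.**

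***Index Terms*—federated learning, personalization, benign overfitting, data heterogeneity, lower bounds**

## I. Introduction

In federated learning (FL), clients with different data distributions train one model together. In the personalized variant based on model agnostic meta learning (MAML) [3], [4], that model is a starting point which each client adapts to its own data. The base model often has more parameters than the federation has samples, so training fits the label noise.

Chen and Chen [1] asked whether this is harmful. They bounded the excess risk of the minimum norm base model from above and obtained sufficient conditions for benign overfitting. These conditions become stricter under personalization and heterogeneity, which led them to conclude that both promote overfitting. A comparison of upper bounds cannot establish that conclusion. Indeed, at a given sample size, heterogeneity can lower the risk [7].

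This leaves the following question:

> Can heterogeneity, personalization or the choice of federated optimizer reduce the price of fitting noise?

We answer it by studying the whole learning curve. As clients join, the features of a new client approach the span of the features already fitted. Each proportional reduction of that distance transmits label noise to the new client. The risk summed over federation sizes therefore has a floor, even though it may be small at particular sizes. We call this a waterbed law, after the effect associated with Bode's integral in feedback control.

### A. Related works

a) **Personalization and heterogeneity:** The upper bounds of [1] were extended in [2]. Overfitted MAML is also analyzed in [5], and MAML trained by stochastic gradient descent in [6]. Precise risks for pooled sources are known for well-conditioned covariances in proportional dimensions [7], for ridge regression with a fixed number of commuting covariances [8], and asymptotically for linear random features [9]. Our first theorem allows infinitely many client types, with no condition on commutation, conditioning or effective rank.

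b) **Benign overfitting:** Bartlett et al. [10] characterized benign overfitting for one distribution with independent subgaussian coordinates. For one Gaussian distribution, the constant $(a-1)\sigma^2$ was predicted in [11], and the underlying risk formulas were justified in [12]. Logarithmic rates for particular spectra also follow from [10], [12]. Our homogeneous upper bounds serve only to show sharpness.

Beyond such designs, Li et al. [13] proved a lower bound $n^{-\varepsilon}$ for kernel interpolation under eigenvalue, embedding and Hölder conditions. Inconsistency is known for Sobolev-type kernels [14]. These results hold at every large sample size. Our third theorem is cumulative, but needs none of those conditions and covers dependent samples and nonsymmetric kernels. The distribution-free bound of [15] vanishes as the dimension tends to infinity. The conservation law of [16] sums over target functions at one sample size, and is a different statement from ours.

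We borrow the small-ball method from [17]. We also use the classical formula for an expected Gram determinant; see [18] for related uses in interpolation.

### B. Our contributions

All results concern a linear model and a population that stays fixed as the federation grows.

- **C1)** For Gaussian clients with one validation sample per draw, we prove a sharp lower bound on the area under the learning curve. It holds for all covariances and all affine personalization rules. The main tool is an inequality for the angle between two independent Gaussian vectors.
- **C2)** For Gaussian clients with comparable power-law covariances, we show that identical clients without personalization minimize the logarithmically averaged excess risk. Every nontrivial gradient-based rule has a strictly larger value.
- **C3)** Without Gaussianity, we give an exact integral test for the regular rates of benign overfitting. The rate $1/(\log M\log\log M)$ is attainable, while $(\log M)^{-1-\varepsilon}$ is not.

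## II. Preliminaries: Personalized FL with affine adaptation

Features and parameters lie in a real separable Hilbert space $\mathcal H$. This includes $\mathbb R^d$, kernel features and linearized networks. We write $\mu_1(\cdot)\ge\mu_2(\cdot)\ge\dots$ for eigenvalues, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

Client $m$ has a distribution $\mathcal P_m$ on $\mathcal H\times\mathbb R$ and a training set $(X_m^t,y_m^t)$ with $N_t$ rows. Together these form its *profile* $\omega_m$. Profiles are drawn independently from a law $\pi$. Given its profile, the client draws a validation set $(X_m^v,y_m^v)$ of $N$ independent samples from $\mathcal P_m$. Index $0$ denotes an independent test draw.

A personalization rule maps a base model $\theta$ to $A_m\theta+b_m$, where the bounded operator $A_m$ and the vector $b_m$ are functions of $\omega_m$. Set
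$$Z_m=X_m^vA_m,\qquad r_m=y_m^v-X_m^vb_m .$$
Training minimizes $\sum_{m\le M}\|Z_m\theta-r_m\|^2$. The test error and the excess risk are
$$\mathcal R(\theta)=\tfrac1N\,\mathbb E\|Z_0\theta-r_0\|^2,\qquad \mathcal E(\theta)=\mathcal R(\theta)-\inf\mathcal R .$$

We call a rule *gradient-based* if it has the form
$$\theta\mapsto\theta+X_m^{t\top}C_m(y_m^t-X_m^t\theta),$$
where the matrix $C_m$ is a function of $X_m^t$. One-step MAML has $C_m=(\alpha/N_t)I$, and conventional FL has $C_m=0$. Multi-step MAML, proximal adaptation and fine-tuning to convergence also have this form.

For such a rule, stack the validation and training data into $(X_m,y_m)$ and put
$$H_m=[\,I,\ -X_m^vX_m^{t\top}C_m\,],\qquad G_m=(H_mH_m^\top)^{1/2}\succeq I,\qquad \hat Z_m=G_m^{-1}Z_m .$$
Then $Z_m=H_mX_m$ and $r_m=H_my_m$. Since $G_m^{-1}H_m$ has orthonormal rows,
$$\hat Z_m^\top\hat Z_m\preceq X_m^\top X_m. \tag{1}$$

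The case $N=1$ covers two settings. If every draw is a fresh client, $\mathcal R$ is the error on new clients. If $\pi$ is supported on finitely many profiles, it describes a fixed set of silos with fixed training sets. Then $M$ counts validation samples, each arriving at a randomly chosen silo.

## III. Main Results: The area under the learning curve

### A. Model and Assumptions

Let $U_m:\mathbb R^N\to\mathcal H$ be a fixed function of $(\omega_m,X_m^v)$. Its range contains the directions in which client $m$ updates the model. Stack $Z_1,\dots,Z_M$ into $Z$ and $r_1,\dots,r_M$ into $r$, and set $U=[U_1,\dots,U_M]$.

**Assumption.**

1. *Under every $\mathcal P_m$, $\operatorname{Var}(y\mid x)\ge\sigma^2>0$.*
2. *$\mathbb E\|Z_0\|_F^2+\mathbb E\|r_0\|^2<\infty$.*
3. *The model is overparameterized: $ZU$ is almost surely invertible for every $M$ under consideration.*

The labels need not follow a linear model.

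**Definition 1** (Interpolating solution). *The solution with update directions $(U_m)$ is $\hat\theta_M=U(ZU)^{-1}r$. The choice $U_m=Z_m^\top$ gives the minimum norm solution.*

An algorithm that stays in the range of $U$ and drives the training loss to zero converges to $\hat\theta_M$. From a zero initialization, local steps, averaging, momentum and client sampling all preserve this range. First-order MAML corresponds to $U_m=X_m^{v\top}$. Fixed client-side masks and preconditioners are covered as well.

Let $\mathcal F$ be generated by the profiles and validation features of clients $1,\dots,M$. Define
$$\mathcal E_M=\mathbb E[\mathcal E(\hat\theta_M)\mid\mathcal F],\qquad e_M=\mathbb E\,\mathcal E_M,\qquad V_M=\tfrac1N\|Z_0U(ZU)^{-1}\|_F^2 .$$
Expectations may be infinite. Let $P_M$ be the orthogonal projection onto $\bigcap_{1\le m\le M}\ker Z_m$, with $P_0=I$.

**Proposition 1.** *We have $\mathcal E_M\ge\sigma^2\,\mathbb E[V_M\mid\mathcal F]$. For the minimum norm solution, the last block of $Z_0U(ZU)^{-1}$ is*
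$$L_{0M}=Z_0P_{M-1}Z_M^\top(Z_MP_{M-1}Z_M^\top)^{-1},$$
*and $\mathbb EV_M=\frac MN\mathbb E\|L_{0M}\|_F^2$. The matrix $L_{M0}$ obtained by exchanging clients $0$ and $M$ has the same law as $L_{0M}$.*

*Proof.* Put $\bar\theta=\mathbb E[\hat\theta_M\mid\mathcal F]$. Since $\mathcal R$ is quadratic,
$$\mathcal E_M=\mathcal E(\bar\theta)+\tfrac1N\mathbb E\big[\|Z_0(\hat\theta_M-\bar\theta)\|^2\mid\mathcal F\big].$$
The first claim follows from $\operatorname{Cov}(r\mid\mathcal F)\succeq\sigma^2I$. Next, $P_{M-1}Z_M^\top(Z_MP_{M-1}Z_M^\top)^{-1}s$ lies in the row space of $Z$ and interpolates $(0,\dots,0,s)$. This identifies the last block. The remaining claims follow from exchangeability. ∎

### B. Main results

For $N=1$, write $z_m=Z_m^\top$. The operator $\mathbb E[z_0z_0^\top/\|z_0\|^2]$ has eigenvalues $p_1,p_2,\dots$ that sum to one. Let
$$\beta_n=n!\sum_{i_1<\dots<i_n}p_{i_1}\cdots p_{i_n}.$$
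This is the probability that $n$ independent draws from $(p_i)$ are all distinct.

**Theorem 1** (Waterbed inequality). *Let $N=1$, and let Assumptions 1–3 hold for the minimum norm solution at all sizes up to $n$. Suppose the features under each $\mathcal P_m$ are centered Gaussian, with an arbitrary covariance $Q_m$. Then, for every affine personalization rule,*
$$\sum_{M=1}^{n}\frac{e_M}{M}\ \ge\ \sigma^2\,\mathbb E\log\frac{\|z_0\|^2}{\|P_nz_0\|^2}, \tag{2}$$
$$\sum_{M=1}^{n-1}\Big(\frac1M-\frac1n\Big)e_M\ \ge\ \frac{\sigma^2}{n}\log\frac1{\beta_n}. \tag{3}$$

The right side of (3) depends on the population and the rule only through one pooled spectrum. For gradient-based rules, the spectrum of the raw features already determines a floor.

**Corollary 1.** *Suppose the conditions of Theorem 1 hold for all $n$ and the rule is gradient-based. If $\bar Q=\mathbb E[X_0^\top X_0]$ satisfies $\mu_k(\bar Q)=O(k^{-a})$ with $a>1$, then*
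$$\liminf_{n\to\infty}\frac1{\log n}\sum_{M\le n}\frac{e_M}{M}\ \ge\ (a-1)\sigma^2 .$$

When training sets are sampled from $\mathcal P_m$, we have $\bar Q=(1+N_t)\mathbb EQ_0$. For finitely many silos, $\bar Q-\mathbb EQ_0$ has finite rank. In both cases the hypothesis concerns only the average client covariance.

The next theorem allows any $N$ and identifies a strict cost of personalization. By the *homogeneous model* we mean conventional FL in which all clients have $x\sim\mathcal N(0,Q)$ and $y=\langle\theta^*,x\rangle+\epsilon$. Here $\theta^*\in\mathcal H$, and $\epsilon$ is independent centered noise of variance $\sigma^2$.

**Theorem 2** (Price of personalization). *Fix $N$ and $N_t$, and let $\mu_k(Q)\asymp k^{-a}$ with $a>1$. Suppose Assumptions 1–2 hold and each client's $N+N_t$ samples are independent draws from $\mathcal P_m$. Suppose their features are $\mathcal N(0,Q_m)$, where $Q/\Lambda\preceq Q_m\preceq\Lambda Q$ for a constant $\Lambda$. For every gradient-based rule, the minimum norm solution satisfies*
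$$\liminf_{n\to\infty}\frac1{\log n}\sum_{M\le n}\frac{e_M}{M}\ \ge\ \gamma\,(a-1)\sigma^2,\qquad \gamma=\frac{\mathbb E\operatorname{tr}G_0}{N}\ge1. \tag{4}$$
*Moreover, $\gamma>1$ unless $C_0=0$ almost surely. In the homogeneous model, the limit exists and equals $(a-1)\sigma^2$.*

This proves an averaged form of both comparisons proposed in [1]. It concerns the excess over the best base model for the given rule. Personalization may still lower that best risk.

We now drop Gaussianity and allow arbitrary update directions.

**Theorem 3** (Integral test). *Let Assumptions 1–3 hold for all $M$.*

*(i) For every population, affine rule and choice of $(U_m)$,*
$$\sum_{j\ge0}\ \min_{2^j\le M<2^{j+1}}\mathbb E\min\{\mathcal E_M,\sigma^2\}=\infty. \tag{5}$$
*In particular, $\sum_Me_M/M=\infty$.*

*(ii) Let $v:[1,\infty)\to(0,\infty)$ decrease to zero, with $\sup_tv(t)/v(t^2)<\infty$. Some such system has $e_M=O(v(M))$ if and only if $\int_1^\infty v(t)\,dt/t=\infty$.*

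The truncation in (5) shows that the divergence is not caused by rare, very large errors. The minimum shows that it persists even if one picks the best federation size in each octave. The population must be fixed, since features that change with the sample size can give faster rates [10].

**Example 1** (The constant is optimal). Take the homogeneous model with $N=1$, $Q=I_d$, $\theta^*=0$ and $2\le n<d$. Then $e_M=\sigma^2M/(d-M-1)$, and (3) reads
$$\sum_{M<n}\frac{n-M}{d-M-1}\ \ge\ \sum_{M<n}(n-M)\log\Big(1+\frac1{d-M}\Big).$$
The two sides differ by a factor of at most $1+2/(d-n)$.

**Example 2** (Heterogeneity can cost strictly more). In the homogeneous model, replace the covariance of client $m$ by $s_mQ$, with i.i.d. scales $s_m>0$. Rescaling the rows shows that the variance term is multiplied by $\mathbb E[s_0]\,\mathbb E[1/s_0]$. This exceeds one unless $s_0$ is constant.

**Example 3** (Gaussianity matters for the constant). Take the feature $\mathbf 1_{[0,t]}\in L^2[0,1]$ with $t$ uniform, pure noise labels and no personalization. Here $a=2$. The minimum norm predictor is piecewise linear, so $e_M\to\frac23\sigma^2$. Thus Corollary 1 fails for general distributions, although Theorem 3 still applies.

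### C. Proofs

#### 1) An inequality for Gaussian angles

**Lemma 1.** *Let $x,w$ be independent centered Gaussian vectors in $\mathcal H$, both almost surely nonzero, and let $\rho(x,w)$ be the cosine of their angle. Then*
$$\mathbb E\log\frac1{1-\rho(x,w)^2}\ \le\ \frac12\,\mathbb E\Big[\frac{\langle x,w\rangle^2}{\|x\|^4}+\frac{\langle x,w\rangle^2}{\|w\|^4}\Big].$$

There is no pointwise version: for unit vectors, the inequality between the integrands is reversed.

*Proof.* **Reduction to equal covariances.** Write $x=F_1g$ and $w=F_2h$, where $g,h$ are independent standard Gaussian sequences and $F_1,F_2:\ell^2\to\mathcal H$ are Hilbert–Schmidt. Add zero columns if needed, and rotate $g$ and $h$ separately. By the singular value decomposition, we may then assume that $S=F_1^\top F_2$ is diagonal, nonnegative and trace class. Thus
$$\langle x,w\rangle=q(g,h):=\langle S^{1/2}g,S^{1/2}h\rangle,$$
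and $q$ is a symmetric bilinear form.

Let $\phi(s)=\sum_{k\ge0}s^k/(k+1)$, so that $-\log(1-s)=s\phi(s)$. Define the tensors
$$\Psi_k=\Big(\frac{S^{1/2}g}{\|x\|}\Big)^{\otimes2}\otimes\Big(\frac x{\|x\|}\Big)^{\otimes2k},$$
and define $\Psi_k'$ in the same way from $(h,w)$. Then $\langle\Psi_k,\Psi_k'\rangle=\rho(x,w)^{2k+2}$.

Multiply the tensors by $\mathbf 1\{\|x\|>\varepsilon\}$ and $\mathbf 1\{\|w\|>\varepsilon\}$, respectively, to make them integrable. For the truncated tensors, independence gives
$$\mathbb E\langle\Psi_k,\Psi_k'\rangle\le\tfrac12\big(\|\mathbb E\Psi_k\|^2+\|\mathbb E\Psi_k'\|^2\big).$$
Write each squared norm as the expected inner product of two independent copies. All these inner products are nonnegative. We may therefore let $\varepsilon\downarrow0$ and sum with weights $1/(k+1)$. The left side of the lemma is then at most $\frac12(I_x+I_w)$, where
$$I_x=\mathbb E\,\frac{q(g,g')^2\,\phi(\rho(x,x')^2)}{\|x\|^2\|x'\|^2}.$$
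Here $g'$ is an independent copy of $g$, $x'=F_1g'$, and $0\cdot\infty=0$. The term $I_w$ is analogous. Since $(g,g')$ and $(g,h)$ have the same law, it suffices to prove
$$I_x\le\mathbb E\big[q(g,g')^2/\|x\|^4\big]. \tag{6}$$

**Averaging over rotations.** The law of $(g,g')$ is invariant under
$$(g,g')\mapsto(g\cos t+g'\sin t,\ -g\sin t+g'\cos t).$$
Along one orbit, with $\psi=2t+\text{const}$,
$$\|x\|^2=s(1+\delta\cos\psi),\qquad \|x'\|^2=s(1-\delta\cos\psi),\qquad \langle x,x'\rangle=-s\delta\sin\psi,$$
for constants $s>0$ and $\delta\in[0,1]$. Because $q$ is symmetric, $q(g,g')=c_1\cos\psi+c_2\sin\psi$ for constants $c_1,c_2$.

Let $\operatorname{Av}$ denote the average over $\psi$, and put
$$W(\psi)=\frac{\phi(\rho^2)}{1-\delta^2\cos^2\psi},\qquad\text{where}\quad 1-\rho^2=\frac{1-\delta^2}{1-\delta^2\cos^2\psi}.$$
Inequality (6) follows if, on every orbit,
$$\operatorname{Av}[q^2W]\le\operatorname{Av}\big[q^2(1+\delta\cos\psi)^{-2}\big].$$
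For $\delta=0$ the two sides agree. For $\delta=1$ the right side is infinite unless $q\equiv0$. So let $0<\delta<1$ and $\eta=\sqrt{1-\delta^2}$. Both weights are even in $\psi$, so the cross term in $q^2$ vanishes. It remains to treat $q=\sin\psi$ and $q=\cos\psi$.

For the sine, use the standard integrals $\operatorname{Av}\log(1\pm\delta\cos\psi)=\log\frac{1+\eta}2$ and $\operatorname{Av}(1+\delta\cos\psi)^{-1}=1/\eta$. They give
$$\delta^2\operatorname{Av}[W\sin^2\psi]=-\operatorname{Av}\log(1-\rho^2)=2\log\frac{1+\eta}{2\eta}\le\frac1\eta-1=\operatorname{Av}\frac{\delta^2\sin^2\psi}{(1+\delta\cos\psi)^2}.$$
The last equality is an integration by parts.

For the cosine, $\phi(s)\le1/(1-s)$ gives $W\le\eta^{-2}$, so $\operatorname{Av}[W\cos^2\psi]\le1/(2\eta^2)$. On the other hand,
$$\operatorname{Av}\frac{\cos^2\psi}{(1+\delta\cos\psi)^2}=\sum_{j\ge0}a_j\delta^{2j},\qquad a_j=(2j+1)\operatorname{Av}\cos^{2j+2}\psi .$$
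Here $a_0=\frac12$ and $a_j/a_{j-1}=(2j+1)^2/((2j-1)(2j+2))>1$. The series is therefore at least $1/(2\eta^2)$. ∎

#### 2) Proofs of Theorem 1 and Corollary 1

Let $u_M=\mathbb E\log(\|z_0\|^2/\|P_Mz_0\|^2)\in[0,\infty]$, so that $u_0=0$. Set $x=P_{M-1}z_0$ and $w=P_{M-1}z_M$. Then
$$\|P_Mz_0\|^2=\|x\|^2\big(1-\rho(x,w)^2\big),\qquad L_{0M}=\frac{\langle x,w\rangle}{\|w\|^2},\qquad L_{M0}=\frac{\langle x,w\rangle}{\|x\|^2}.$$
Given $\omega_0,\omega_M,z_1,\dots,z_{M-1}$, the vectors $x,w$ are independent centered Gaussians. They are nonzero by Assumption 3. Lemma 1 and Proposition 1 yield
$$u_M\le u_{M-1}+\frac{e_M}{\sigma^2M}. \tag{7}$$
Summing proves (2).

Let $\Gamma$ be the Gram determinant of $z_1/\|z_1\|,\dots,z_n/\|z_n\|$. Gram–Schmidt orthogonalization and (7) give
$$-\mathbb E\log\Gamma=\sum_{k=0}^{n-1}u_k\le\sum_{M=1}^{n-1}\frac{(n-M)\,e_M}{\sigma^2M}.$$
Expand $\Gamma$ by the Cauchy–Binet formula in the eigenbasis of $\mathbb E[z_0z_0^\top/\|z_0\|^2]$. The rows are independent and have a diagonal second moment. Hence the squared minor with columns $i_1,\dots,i_n$ has expectation $n!\,p_{i_1}\cdots p_{i_n}$, and $\mathbb E\Gamma=\beta_n$. Jensen's inequality gives $-\mathbb E\log\Gamma\ge\log(1/\beta_n)$, which proves (3). ∎

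For the corollary, put $\hat z_m=\hat Z_m^\top$ and $\Sigma=\sum_{m=0}^n\hat z_m\hat z_m^\top$. By (1), $\mathbb E\Sigma\preceq(n+1)\bar Q$. If $\|P_n\hat z_0\|^2\ge t>0$, the Sherman–Morrison formula gives $\hat z_0^\top(\Sigma+t)^{-1}\hat z_0\ge\frac12$. By exchangeability, for every $k$,
$$\mathbb P\big(\|P_n\hat z_0\|^2\ge t\big)\le\frac{2\,\mathbb E\operatorname{tr}[\Sigma(\Sigma+t)^{-1}]}{n+1}\le\frac{2k}{n+1}+\frac2t\sum_{i>k}\mu_i(\bar Q).$$
The last step bounds $\Sigma(\Sigma+t)^{-1}$ by $I$ on the first $k$ eigenvectors of $\bar Q$, and by $\Sigma/t$ on the others.

Take $k=\lceil n/\log n\rceil$ and $t=k^{1-a}\log n$. With probability tending to one, $\|P_n\hat z_0\|^2\le n^{1-a+o(1)}$. The logarithm in (2) is nonnegative and is unchanged when $z_0$ is replaced by $\hat z_0$. Hence $\liminf u_n/\log n\ge a-1$. ∎

#### 3) Proof of the lower bound in Theorem 2

Given the profiles, the rows of $Z$ are independent Gaussian vectors whose covariances have infinite rank. Assumption 3 therefore holds. The next lemma applies the small-ball method [17].

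**Lemma 2.** *Assume the setting of Theorem 2, but let $Q$ be any trace class covariance of infinite rank. There is $c>0$, independent of $M$ and $\kappa>0$, such that*
$$\operatorname{tr}[Q(Q+\kappa)^{-1}]\le cM\quad\Longrightarrow\quad\mathbb P\big(\|P_MQP_M\|>\kappa\big)\le e^{-cM}.$$

*Proof.* Discarding validation samples enlarges the common kernel, so assume $N=1$. Fix $u$ with $\|Q^{1/2}u\|=1$, and let $F$ be the range of $Q^{1/2}X_0^{t\top}$. The vector $A_0u-u$ lies in the range of $X_0^{t\top}$. Given $\omega_0$, the variable $\langle z_0,u\rangle$ is thus Gaussian with variance at least $\operatorname{dist}(Q^{1/2}u,F)^2/\Lambda$.

Two independent copies of the finite-dimensional space $F$ almost surely meet only at zero. So there is $\delta>0$ such that, with probability at least $3/4$, no unit vector is within $\delta$ of both. By independence, any fixed unit vector is within $\delta$ of $F$ with probability at most $1/2$. It follows that $|\langle z_0,u\rangle|\ge\delta/(2\sqrt\Lambda)$ with probability at least $0.3$. Since $G_0$ is finite, some $\delta'>0$, independent of $u$, satisfies
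$$\mathbb P\big(|\langle\hat z_0,u\rangle|\ge\delta'\big)\ge1/4.$$

Let $f(t)=\min\{|t|/\delta',1\}$ and $\mathcal U=\{u:\|Q^{1/2}u\|=1,\ \kappa\|u\|^2\le1\}$. On $\mathcal U$ we have $\langle u,(Q+\kappa)u\rangle\le2$. By (1), $\mathbb E\hat z_0\hat z_0^\top\preceq(1+N_t)\Lambda Q$. Symmetrization, contraction [19] and Cauchy–Schwarz give
$$\mathbb E\sup_{u\in\mathcal U}\Big[\mathbb Ef(\langle\hat z_0,u\rangle)-\frac1M\sum_{m=1}^Mf(\langle\hat z_m,u\rangle)\Big]\le\frac2{\delta'}\sqrt{\frac{2(1+N_t)\Lambda\operatorname{tr}[Q(Q+\kappa)^{-1}]}M}.$$
For small $c$ this is at most $1/16$. By the bounded differences inequality, the supremum is at most $1/8$ with probability at least $1-e^{-M/128}$. On that event no vector of $\mathcal U$ lies in the common kernel, so $\|P_MQP_M\|\le\kappa$. ∎

We will also use the interlacing inequalities
$$\mu_{i+MN}(Q)\le\mu_i(P_MQP_M)\le\mu_i(Q). \tag{8}$$

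**Step 1: a symmetric lower bound.** Repeat the proof of Proposition 1, conditioning only on the client distributions and all features. The conditional covariance of $r_m$ is now at least $\sigma^2G_m^2$. Let $\hat L_{0M}=G_0^{-1}L_{0M}G_M$, which is $L_{0M}$ computed from $\hat Z_0,\hat Z_M$. Exchangeability and $G_M\succeq I$ give
$$\frac{Ne_M}{\sigma^2M}\ge\frac12\,\mathbb E\big[\|G_0\hat L_{0M}\|_F^2+\|G_M\hat L_{M0}\|_F^2\big]\ge\mathbb E\xi_M,\qquad \xi_M=\big|\operatorname{tr}(G_0\hat L_{0M}\hat L_{M0})\big|. \tag{9}$$
With $S_M=\hat Z_0P_M\hat Z_0^\top$, we have $\hat L_{0M}\hat L_{M0}=(S_{M-1}-S_M)S_{M-1}^{-1}$.

**Step 2: the residual Gram matrix.** Put $B_M=P_MQ_0P_M$ and $\tau_M=\operatorname{tr}B_M$. Since $\operatorname{tr}[Q(Q+\kappa)^{-1}]=O(\kappa^{-1/a})$, Lemma 2 and Borel–Cantelli give $\|B_M\|=O(M^{-a})$ almost surely. By (8), $\tau_M\asymp M^{1-a}$. Also $\tau_M/\tau_{M-1}\to1$, because $0\le\tau_{M-1}-\tau_M\le N\|B_{M-1}\|$.

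Condition on $Q_0$ and on clients $1,2,\dots$. The entries of $X_0P_MX_0^\top/\tau_M-I$ are centered Gaussian quadratic forms with variance at most $2\|B_M\|/\tau_M=O(1/M)$. Their fourth moments are $O(M^{-2})$, so they tend to zero almost surely. As $G_0^{-1}H_0$ has orthonormal rows, $S_M=\tau_M(I+o(1))$ almost surely.

**Step 3: telescoping.** Let $f_M=\operatorname{tr}(G_0S_M)=(1+o(1))\,\tau_M\operatorname{tr}G_0$. We have $S_{M-1}-S_M\succeq0$, $G_0\succeq I$ and $f_M/f_{M-1}\to1$. Hence, almost surely,
$$\xi_M=(1+o(1))\frac{f_{M-1}-f_M}{\tau_{M-1}}=(1+o(1))\operatorname{tr}G_0\,\log\frac{f_{M-1}}{f_M}.$$
Thus $\sum_{M\le n}\xi_M/\log n\to(a-1)\operatorname{tr}G_0$ almost surely. Fatou's lemma and (9) prove (4).

Finally, $\gamma=1$ forces $X_0^vX_0^{t\top}C_0=0$ almost surely. Given $\omega_0$, the rows of $X_0^vX_0^{t\top}$ have the almost surely nonsingular covariance $X_0^tQ_0X_0^{t\top}$. Therefore $C_0=0$. ∎

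#### 4) Proof of Theorem 3(i)

For a matrix $A$ with singular values $s_i$, define
$$\nu(A)=\sum_i\min\{s_i,1\}=\min_{A=A_1+A_2}\big(\operatorname{rank}A_1+\|A_2\|_*\big).$$
The second form shows that $\nu$ is subadditive and does not increase under multiplication by a contraction. Splitting off the singular values of $A$ above one also gives
$$\nu(AB)\le\|A\|_F^2+\nu(B). \tag{10}$$

For a federation of $n\ge2$ clients, let $K=ZU$ and write
$$K^{-1}=D(I-L),$$
where $D$ is block diagonal and $L$ has zero diagonal blocks. By Assumption 3, each block $D_i$ is invertible, and the nonzero part of block row $i$ of $L$ is $L_i=K_{i,-i}K_{-i,-i}^{-1}$. Thus $\|L_i\|_F^2$ has the law of $NV_{n-1}$.

**Lemma 3.** *Let $(D',L')$ be the same decomposition for the first $n'$ clients, where $2\le n'<n$. Put $\Delta_i=D_i^{-1}D_i'$ and*
$$\eta=\sum_{i\le n}\min\{\|L_i\|_F^2,1\}+\sum_{i\le n'}\min\{\|L_i'\|_F^2,1\}.$$
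*Then $\sum_{i\le n'}\min\{\|\Delta_i-I\|,1\}\le15N\eta$.*

*Proof.* Let $\mathsf a$ index the first $n'$ clients and $\mathsf b$ the others. The Schur complement formula for $K_{\mathsf{aa}}^{-1}$ gives
$$\Delta(I-L')=I-L_{\mathsf{aa}}-Y,\qquad Y=L_{\mathsf{ab}}(I-L_{\mathsf{bb}})^{-1}L_{\mathsf{ba}} .$$
Therefore $Y_{ii}=I-\Delta_i$, and $Y_{ij}=\Delta_iL_{ij}'-L_{ij}$ for $i\ne j$.

The block rows of $L$ with $\|L_i\|_F>1$ have total rank at most $N\eta$. The remainder $L^\circ$ satisfies $\|L^\circ\|_F^2\le\eta$. So $L_{\mathsf{bb}}$ is a matrix of norm at most $1/2$ plus one of rank at most $N\eta+4\eta$. By the resolvent identity, $(I-L_{\mathsf{bb}})^{-1}$ is a matrix $R$ of norm at most $2$ plus one of rank at most $5N\eta$. Thus $Y-L^\circ_{\mathsf{ab}}RL^\circ_{\mathsf{ba}}$ has rank at most $7N\eta$. Since $\|L^\circ_{\mathsf{ab}}RL^\circ_{\mathsf{ba}}\|_*\le2\eta$, we get $\nu(Y)\le9N\eta$.

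Call $i\le n'$ good if $\|L_i\|_F\le1$ and $\|L_i'\|_F\le1$. At most $\eta$ indices are not good. Form $\tilde Y$ by setting their block rows to zero and dividing each good block row by $\max\{1,\|Y_{ii}\|\}$. Then $\nu(\tilde Y)\le9N\eta$. Since $\|\Delta_i\|\le1+\|Y_{ii}\|$, the off-diagonal blocks of $\tilde Y$ have total squared Frobenius norm at most
$$\sum_{i\text{ good}}\big(2\|L_i'\|_F+\|L_i\|_F\big)^2\le5\eta.$$

Let $\zeta=\sum_i\|\tilde Y_{ii}\|_*$. The diagonal blocks are contractions, so their total squared Frobenius norm is at most $\zeta$. Passing to the block diagonal does not increase the nuclear norm, and $s\le\min\{s,1\}+s^2/4$ for $s\ge0$. Hence
$$\zeta\le\|\tilde Y\|_*\le9N\eta+(5\eta+\zeta)/4,$$
which gives $\zeta\le14N\eta$. For good $i$ we have $\min\{\|\Delta_i-I\|,1\}=\|\tilde Y_{ii}\|$. Adding the other indices proves the lemma. ∎

Suppose (5) fails. By Proposition 1 and Jensen's inequality, there are $M_j\in[2^j,2^{j+1})$ for which $\varepsilon_j=\mathbb E\min\{V_{M_j},1\}$ is summable. Set $n_j=M_j+1$, so that $n_j<n_{j+1}\le4n_j$. Let $D^{(j)}$ be the matrix $D$ for the first $n_j$ clients. Lemma 3 and exchangeability give
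$$\mathbb E\min\big\{\|(D_1^{(j+1)})^{-1}D_1^{(j)}-I\|,1\big\}\le15N^2(4\varepsilon_{j+1}+\varepsilon_j).$$
These norms are thus almost surely summable, which implies $\sup_j\|D_1^{(j)}\|<\infty$ almost surely. Choose $c>0$ such that this supremum is at most $c$ with probability at least $1/2$.

For $n=n_j$, let $\mathcal G=\{i:\|D_i\|\le c,\ \|L_i\|_F\le1\}$, and let $\Pi$ be the coordinate projection onto these blocks. Then $\mathbb E|\mathcal G|\ge n(\frac12-N\varepsilon_j)$. From $D(I-L)K=I$ we obtain
$$\Pi=(c^{-1}\Pi D)(cK)-(c^{-1}\Pi DL)(cK).$$
Applying $\nu$ and (10), and taking expectations,
$$Nn\big(\tfrac12-N\varepsilon_j\big)\le2\,\mathbb E\nu(cK)+Nn\varepsilon_j. \tag{11}$$

We show that $\mathbb E\nu(cK)=o(n)$, which contradicts (11). Let $J_k$ project onto the orthogonal complement of the first $k$ vectors of an orthonormal basis of $\mathcal H$. Put
$$t_i=\tfrac c2\big(\|Z_iJ_k\|_F^2+\|J_kU_i\|_F^2\big).$$
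The matrix $K-ZJ_kU$ has rank at most $k$. In $cZJ_kU$, deleting the block row and column of a client with $t_i>1$ is a change of rank at most $2N$. What remains has nuclear norm at most $\sum_{i:t_i\le1}t_i$. Hence
$$\mathbb E\nu(cK)\le k+2Nn\,\mathbb E\min\{t_1,1\}.$$
The last expectation tends to zero as $k\to\infty$, by dominated convergence. ∎

#### 5) Attainment in Theorems 2 and 3

Consider the homogeneous model, and let $n=MN$. In this part, $B_k$ denotes $Q$ compressed to the orthogonal complement of the first $k$ validation features, and $\tau_k=\operatorname{tr}B_k$. The computation of Proposition 1, applied to single samples, gives
$$e_M=\mathbb E\langle\theta^*,B_n\theta^*\rangle+\sigma^2n\,\mathbb Eh(B_{n-1}),\qquad h(B)=\mathbb E_{w\sim\mathcal N(0,B)}\frac{\langle w,Bw\rangle}{\|w\|^4}. \tag{12}$$

**Lemma 4.** *Let $B$ have infinite rank, trace $\tau$ and norm $b$, and let $w\sim\mathcal N(0,B)$. Then*
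$$h(B)\le\frac{\operatorname{tr}B^2}{8\mu_6(B)^2},\qquad h(B)\le\frac{\operatorname{tr}B^2}{(\tau-4b)^2}\ \text{ if }\tau>4b,\qquad \mathbb E\frac{\langle w,Bw\rangle}{\|w\|^2}\ge\frac{\operatorname{tr}B^2}{\tau+2b}.$$

*Proof.* Write $\|w\|^2=\sum b_ig_i^2$ and $\langle w,Bw\rangle=\sum b_i^2g_i^2$, with $b_i=\mu_i(B)$. From $\|w\|^{-4}=\int_0^\infty te^{-t\|w\|^2}dt$ we get
$$h(B)\le\operatorname{tr}B^2\int_0^\infty t\prod_i(1+2tb_i)^{-1/2}\,dt .$$
The product is at most $(1+2tb_6)^{-3}$. By concavity of the logarithm, it is also at most $(1+2tb)^{-\tau/(2b)}$. The two resulting integrals equal $1/(8b_6^2)$ and $1/((\tau-2b)(\tau-4b))$. The last claim follows from $\mathbb E[g_i^2/\|w\|^2]\ge1/\mathbb E[g_i^2\|w\|^2]=1/(\tau+2b_i)$. ∎

Both spectra used below are bounded below by a negative power of $k$. By (8) and the first bound in Lemma 4, $h(B_{n-1})$ is then deterministically at most a polynomial in $n$. The exceptional event of Lemma 2 therefore contributes an exponentially small amount to (12).

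**Equality in Theorem 2.** Let $n$ be large and $n-N\le k<n$. Outside the exceptional event, $\|B_k\|=O(n^{-a})$ and $\|B_k\|/\tau_k=O(1/n)$. Moreover,
$$\operatorname{tr}B_{n-1}^2\le\operatorname{tr}B_k^2,\qquad \|B_{n-1}\|\le\|B_k\|,\qquad \tau_{n-1}\ge\tau_k-N\|B_k\|.$$
Given the first $k$ samples, $\tau_k-\tau_{k+1}$ has the law of $\langle w,B_kw\rangle/\|w\|^2$ with $w\sim\mathcal N(0,B_k)$. The last two bounds of Lemma 4 give
$$h(B_{n-1})\le\frac{\operatorname{tr}B_k^2}{\tau_k^2}+O(n^{-2})\le\mathbb E\Big[\log\frac{\tau_k}{\tau_{k+1}}\,\Big|\,B_k\Big]+O(n^{-2}).$$
Take expectations and sum over the $N$ values of $k$. The bias in (12) is $O(n^{-a})$, so
$$e_M/M\le\sigma^2\,\mathbb E\log(\tau_{n-N}/\tau_n)+O(M^{-2}).$$
This telescopes. By (8), $\tau_n$ is at least a constant times $n^{1-a}$. Hence $\sum_{m\le M}e_m/m\le(a-1)\sigma^2\log M+O(1)$. Together with (4), this completes Theorem 2. ∎

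**Proof of Theorem 3(ii).** Necessity follows from part (i). For sufficiency, define
$$T(t)=\exp\Big(-\int_1^tv(s)\frac{ds}s\Big),\qquad \mu_k(Q)=T(k)-T(k+1).$$
The function $-T'(t)=T(t)v(t)/t$ decreases, so
$$\frac{T(k+1)v(k+1)}{k+1}\le\mu_k(Q)\le\frac{T(k)v(k)}k .$$
Divergence of the integral gives $\sum_{i\ge k}\mu_i(Q)=T(k)$. The condition on $v(t)/v(t^2)$ makes $v(t)$ at least a negative power of $\log t$ for large $t$. Since also $T(t)\ge t^{-v(1)}$, the eigenvalues have a polynomial lower bound.

Let $k=\lceil nv(n)\rceil$, which lies in $[\sqrt n,n]$ for large $n$. Then $v(k)=O(v(n))$ and
$$T(k)\le T(n)(n/k)^{v(k)}=O(T(n)).$$
Put $\kappa=CT(n)/n$. We have $\operatorname{tr}[Q(Q+\kappa)^{-1}]\le k+T(k)/\kappa$. For a large constant $C$, Lemma 2 thus gives $\|B_{n-1}\|\le\kappa$ outside the exceptional event. In that case (8) yields $\tau_{n-1}\ge T(n)$ and
$$\operatorname{tr}B_{n-1}^2\le k\kappa^2+\sum_{i>k}\mu_i(Q)^2\le k\kappa^2+\frac{T(k)^2v(k)^2}k=O\Big(\frac{T(n)^2v(n)}n\Big).$$
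By Lemma 4, the variance term in (12) is $O(v(n))$. The bias is $O(1/n)$. Hence $e_M=O(v(M))$. ∎

## IV. Conclusions

For a fixed client population, fitting noise has a minimum cumulative cost. With Gaussian clients and one validation sample per draw, one pooled spectrum bounds that cost from below, with the optimal constant. With comparable power-law covariances and any number of samples per client, identical unpersonalized clients attain the smallest logarithmic average, and gradient-based personalization strictly increases it. Without Gaussianity the constant can change, but no interpolating solution of the form considered here makes $\sum_Me_M/M$ finite. These bounds concern sums over federation sizes and do not order two systems at a single size. They also assume fixed features, so base models that learn their features remain outside their scope.
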